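# A Short Proof of the Limit Theory for Maximum Utility Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Elliott and Lieli's consistency and asymptotic normality theorems for the utility attained by their binary predictor. We keep their conditions: bounded utility, a compact Hölder parameterization, a margin condition, stationary strongly mixing data and, for normality, a unique and well separated optimal rule. The required mixing exponent is lowered from quadratic to linear in the number of parameters. No functional central limit theorem, higher moment inequality or coupling is used. The main step caps an exponential product at one, so that dependence costs a single covariance per block of observations. One clause of the original statement, strict positivity of the limiting variance, is false under its conditions. We give counterexamples and a corrected version for independent data.

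## 1 Introduction

A lender, a trader or a regulator often has to take one of two actions before a binary outcome is known, and the two possible mistakes seldom cost the same. Elliott and Lieli (2010), henceforth EL, propose choosing the decision rule that maximizes average utility in the sample, extending the maximum score method of Manski (1985). They show that the attained utility is consistent (their Proposition 2). Their main theorem (their Proposition 3) states that maximized sample utility is asymptotically normal, and that the expected utility lost through estimation is $o_p(n^{-1/2})$. The model may be misspecified, the parameter unidentified and the data serially dependent.

The difficulty is to show that estimating the parameter of a discontinuous objective has no first order effect. EL use seven lemmas, a modification of the uniform law of large numbers of Andrews (1987), and the stochastic equicontinuity theorem of Andrews and Pollard (1994). That theorem does most of the work. Its proof establishes a moment inequality of high order, by induction and a count of index configurations, and then uses it in a chaining argument. The refinements of Ben Hariz (2005) and Mohr (2020) also rest on moment inequalities. Dedecker, Kroll, Merlevède and Wendler (2026) handle much larger function classes but require geometric mixing, which EL do not assume. General results on optimal values, such as the weak limit theorem of Nguyen, Westerhout and Guo (2026), take weak convergence of the objective as an input.

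The proof given here has two lemmas. The first bounds the score of a rule by shifting the index of a nearby rule toward or away from the realized outcome. The second is a Bernstein inequality with an additive mixing remainder. Inequalities of this form are due to Rio (1995) and Liebscher (1996), where they rest on coupling. We obtain one from the elementary bound

$$\min(1,L\xi)\le \min(1,L)+L\,1\{L<1\}(\xi-1),\qquad L,\xi\ge0. \tag{1}$$

The coefficient of $\xi-1$ lies in $[0,1]$, so the simplest covariance inequality for mixing sequences applies however large $L$ is. A union bound and a telescoping sum then finish the proof. The only limit theorems we quote are the ergodic theorem and the central limit theorem for a single bounded mixing sequence.

The simplification comes from this use of (1), and from proving only the one-sided bound near the optimum that the theorem needs. The other ideas are borrowed. The consistency proof is the bracketing argument of Blum (1955) and DeHardt (1971). The telescoping sum is a basic form of chaining with brackets, as in Ossiander (1987) and Andrews and Pollard (1994). Alternating blocks go back to Bernstein, and the exponential product is of the kind used for martingales by Freedman (1975). From EL we take the use of the margin condition, the reduction to finitely many rules where it fails, and the decomposition (3) below.

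Section 2 sets out the decision problem, and Section 3 states the conditions and results. Section 4 shows that the limiting variance can vanish. Section 5 gives closing remarks, and the proofs are in the Appendix.

## 2 The Forecasting Framework

A decision maker sees a covariate vector $X$ and takes an action $a\in\{-1,1\}$. The outcome $Y\in\{-1,1\}$ is then revealed, and the payoff is $u_{a,Y}(X)$. Throughout, $x$ ranges over the support of $X$.

**Condition 1** *(i) $u_{1,1}(x)>u_{-1,1}(x)$ and $u_{-1,-1}(x)>u_{1,-1}(x)$ for all $x$. (ii) Each $u_{a,y}$ is Borel measurable, and $|u_{a,y}|<M_1$ for a constant $M_1$.*

Define the weight

$$w(y,x)=2[u_{1,y}(x)-u_{-1,y}(x)],$$

which EL write as $b(x)[y+1-2c(x)]$. By Condition 1, $w$ is bounded and $y\,w(y,x)>0$. The payoff equals $a\,w(y,x)/4$ plus a term free of $a$. Rules $a(\cdot)$ are therefore ranked by $E[w(Y,X)a(X)]$.

## 3 Estimating the Prediction Rule

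### 3.1 The Maximum Utility Estimator

The rules under consideration are $\operatorname{sign}[h(x,\theta)]$ for $\theta\in\Theta$, with $\operatorname{sign}[0]=-1$. Write $Z_i=(Y_i,X_i)$ for the observations, and put

$$s_\theta(y,x)=w(y,x)\operatorname{sign}[h(x,\theta)],\qquad S(\theta)=Es_\theta(Z_1),\qquad S_n(\theta)=n^{-1}\sum_{i=1}^n s_\theta(Z_i).$$

For a given sample $S_n$ takes finitely many values, so it has a maximum. As in EL, the probability space is complete and $\hat\theta_n$ denotes any measurable maximizer.

### 3.2 Asymptotic Properties of the Estimator

The conditions are numbered as in EL, and only Condition 4 differs from theirs.

**Condition 2** *(i) $\Theta\subset\mathbb R^p$ is compact. (ii) $h$ is jointly Borel measurable, and there are $M_2,\lambda>0$ with $|h(x,\theta)-h(x,\theta')|\le M_2\|\theta-\theta'\|^\lambda$ for all $x,\theta,\theta'$.*

**Condition 3** *There are $\Theta_0\subset\Theta$ and $M_3,r>0$ such that (i) $\sup_{\theta\in\Theta_0}P[|h(X,\theta)|\le\delta]\le M_3\delta^r$ for all small $\delta>0$; (ii) for $\theta\notin\Theta_0$, the function $h(\cdot,\theta)$ is constant or depends only on components of $X$ with finite support.*

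Set $q=r\lambda$. Let $\alpha(d)$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over $j\ge1$, $B\in\sigma(Z_i:i\le j)$ and $B'\in\sigma(Z_i:i\ge j+d)$.

**Condition 4** *The sequence $\{Z_i\}$ is strictly stationary, with each $Z_i$ distributed as $(Y,X)$, and $\alpha(d)=O(d^{-A})$ for some $A>1+p/q$.*

EL assume $A>(W^2-1)/2$, where $W$ is the smallest even integer above $4p/q$. Their assumption implies ours, because $W\ge2$ gives

$$(W^2-1)/2\ \ge\ 1+W/4\ >\ 1+p/q.$$

With three parameters and $r=\lambda=1$, for example, they require $A>97.5$ and we require $A>4$.

The first result is their Proposition 2.

**Proposition 1** *Under Conditions 1–4, with probability one, (a) $\sup_\Theta|S_n-S|\to0$, (b) $\max_\Theta S_n\to\sup_\Theta S$, and (c) $S(\hat\theta_n)\to\sup_\Theta S$.*

For the limit distribution the best rule must be unique, although many parameter values may represent it. Let $\Theta^*=\arg\max_\Theta S$, and let $\Theta^*_\varepsilon$ be the set of points of $\Theta$ at distance at most $\varepsilon$ from $\Theta^*$.

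**Condition 5** *(i) $\Theta^*\ne\emptyset$, and $\Theta^*_\varepsilon\subset\Theta_0$ for some $\varepsilon>0$. (ii) $\sup_{\Theta\setminus\Theta^*_\varepsilon}S<\max_\Theta S$ for every $\varepsilon>0$. (iii) $\operatorname{sign}[h(X,\theta)]=\operatorname{sign}[h(X,\theta')]$ almost surely for any $\theta,\theta'\in\Theta^*$. (iv) $P\{\operatorname{sign}[h(X,\theta)]=Y\}<1$ for $\theta\in\Theta^*$.*

Fix $\theta^*\in\Theta^*$ and write $s^*=s_{\theta^*}$, $S^*=S(\theta^*)$ and

$$V^*=\operatorname{var}[s^*(Z_1)]+2\sum_{d\ge1}\operatorname{cov}[s^*(Z_1),s^*(Z_{1+d})].$$

By Condition 5(iii), $V^*$ does not depend on the choice of $\theta^*$. In the main theorem, $N(0,0)$ means the point mass at zero.

**Proposition 2** *Under Conditions 1–4 and 5(i)–(iii),*

$$\text{(a)}\quad n^{1/2}\Big[\max_\Theta S_n-S^*\Big]\to_d N(0,V^*),\qquad\text{(b)}\quad n^{1/2}[S(\hat\theta_n)-S^*]=o_p(1). \tag{2}$$

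*(c) If also Condition 5(iv) holds and the data are i.i.d., then $V^*>0$ unless every rule in the model is wrong with probability one.*

Parts (a) and (b) give all of EL's Proposition 3 except its unqualified assertion that $V^*>0$, which Section 4 disproves.

To see what has to be proved, let $G_ng=n^{-1/2}\sum_{i=1}^n[g(Z_i)-Eg(Z_1)]$. The value of $G_n(s_\theta-s^*)$ at $\theta=\hat\theta_n$ is

$$R_n=n^{1/2}[S_n(\hat\theta_n)-S_n(\theta^*)]+n^{1/2}[S^*-S(\hat\theta_n)]. \tag{3}$$

Both terms are nonnegative, so an upper bound on $G_n(s_\theta-s^*)$ for $\theta$ near $\Theta^*$ controls both.

A rough count explains Condition 4. Bounding all the scores to accuracy $n^{-1/2}$ takes about $n^{p/(2q)}$ functions. For each of them we cut the sample into about $n^{1/2}$ blocks, and (1) charges about $n^{-A/2}$ per block. The total is $n^{(p/q+1-A)/2}$, which vanishes when $A>1+p/q$.

## 4 The Limiting Variance: Two Examples

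Both examples satisfy all five conditions, including EL's version of Condition 4, and both have $V^*=0$.

The first shows why Proposition 2(c) has an exception. Let the $X_i$ be independent and uniform on $[-1,1]$, with $Y_i=-\operatorname{sign}[X_i]$. Take $u_{a,y}=ay/4$, $h(x,\theta)=\theta x$ and $\Theta=\Theta_0=[1,2]$. Conditions 2 and 3 hold with $\lambda=r=1$. Every parameter gives the same rule, which is always wrong, so Condition 5 holds with $\Theta^*=\Theta$. Since $s^*(Z_i)=-1$, the variance is zero.

The second shows that with dependent data the variance can vanish even in a correctly specified model. Let $e_0,e_1,\dots$ be independent and uniform on $\{0,1\}$, and put

$$D_i=1+2(e_i-e_{i-1}),\qquad Y_i=\operatorname{sign}[D_i],\qquad X_i=|D_i|\in\{1,3\}.$$

Then $\alpha(d)=0$ for $d\ge2$. Take $u_{a,y}(x)=ayx/4$, so that $w(Z_i)=D_i$, and let $h(x,\theta)=\theta$ on $\Theta=\Theta_0=\{-1,1\}$. Conditions 1–4 are immediate. We have $S(\theta)=\theta$, and the unique optimum $\theta^*=1$ is correct with probability $3/4$, so Condition 5 holds. This rule is also the best of all rules, because $P(Y=1\mid X)\ge2/3$ and the two errors cost the same given $X$. However,

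$$S_n(\theta^*)=1+2(e_n-e_0)/n,$$

so $V^*=\lim_n n\operatorname{var}[S_n(\theta^*)]=0$.

## 5 Conclusion

Under EL's conditions, the effect of estimating the rule can be controlled using only covariances of bounded variables. The argument also lowers the required mixing exponent to $A>1+p/(r\lambda)$, which we do not claim is the best possible. For dependent data, inference that divides by an estimate of $V^*$ needs positivity of $V^*$ as a separate assumption.

## 6 Appendix: Proofs

We use three classical facts about a strictly stationary sequence $\{Z_i\}$ and a fixed bounded measurable function $g$.

* **Ergodic theorem.** If $\alpha(d)\to0$, the sequence is ergodic, and $n^{-1}\sum_{i\le n}g(Z_i)\to Eg(Z_1)$ almost surely.

* **Central limit theorem** (Ibragimov and Linnik 1971, Theorem 18.5.4). If $\sum_d\alpha(d)<\infty$, then $\sigma^2=\operatorname{var}[g(Z_1)]+2\sum_{d\ge1}\operatorname{cov}[g(Z_1),g(Z_{1+d})]$ converges absolutely and $G_ng\to_dN(0,\sigma^2)$. The case $\sigma=0$ follows from $\operatorname{var}[G_ng]\to\sigma^2$.

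* **Covariance inequality.** Let $U$ be a function of $(Z_i)_{i\le j}$ and $U'$ a function of $(Z_i)_{i\ge j+d}$, with values in intervals of lengths $l$ and $l'$. Then $|\operatorname{cov}(U,U')|\le ll'\alpha(d)$. This follows by integrating $\operatorname{cov}(1\{U>u\},1\{U'>u'\})$ over the two intervals.

Rescale utility so that $|w|\le1/2$, and write $Eg$ for $Eg(Z_1)$. Constants $C$ may change from line to line, but never depend on $n$, $\theta$, $g$ or the levels $k,\ell$ below.

After enlarging $M_3$, Condition 3(i) holds for all $\delta>0$. Changing a number by at most $\delta$ can alter its sign only if the number lies in $[-\delta,\delta]$. Hence, if $\theta\in\Theta_0$ and $\tilde h$ is measurable with $|\tilde h(y,x)-h(x,\theta)|\le\delta$ everywhere,

$$E\big|w\operatorname{sign}[\tilde h]-s_\theta\big|\le P[|h(X,\theta)|\le\delta]\le M_3\delta^r. \tag{4}$$

For $k\ge1$, the cubes of level $k$ are the sets $2^{-k}(j+[0,1)^p)$, $j\in\mathbb Z^p$. At most $C2^{kp}$ of them meet $\Theta_0$. Choose a point of $\Theta_0$ in each of these. For $\theta\in\Theta_0$, let $\pi_k\theta$ be the point chosen in its cube, and define

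$$s^\pm_{k,\theta}(y,x)=w(y,x)\operatorname{sign}[h(x,\pi_k\theta)\pm y\delta_k],\qquad \delta_k=M_2(\sqrt p\,2^{-k})^\lambda.$$

These functions depend on $\theta$ only through its cube of level $k$.

**Lemma 1** *Under Conditions 1–3, for $\theta\in\Theta_0$ and $k\ge1$,*

$$s^-_{k,\theta}\le s_\theta\le s^+_{k,\theta}\qquad\text{and}\qquad E|s^\pm_{k,\theta}-s_\theta|\le C2^{-kq}.$$

**Proof** Condition 2 gives $|h(x,\pi_k\theta)-h(x,\theta)|\le\delta_k$. The ordering follows because $u\mapsto w(y,x)\operatorname{sign}[u]$ is nondecreasing for $y=1$ and nonincreasing for $y=-1$. The second claim is (4) with $\delta=2\delta_k$. ■

**Proof (Proposition 1)** Fix $k$. Let $\mathcal F$ consist of the functions $s^\pm_{k,\theta}$ for $\theta\in\Theta_0$ and $s_\theta$ for $\theta\notin\Theta_0$. This set is finite, since Condition 3(ii) allows only finitely many rules outside $\Theta_0$. By Lemma 1,

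$$\Delta_n:=\sup_\Theta|S_n-S|\le\max_{f\in\mathcal F}\Big|n^{-1}\sum_{i=1}^nf(Z_i)-Ef\Big|+C2^{-kq}.$$

The maximum tends to zero almost surely by the ergodic theorem. Letting $k\to\infty$ proves (a). Parts (b) and (c) follow from $|\max S_n-\sup S|\le\Delta_n$ and $0\le\sup S-S(\hat\theta_n)\le2\Delta_n$. ■

For measurable $g$ with $|g|\le1$, put

$$v(g)=\operatorname{var}[g(Z_1)]+2\sum_{d\ge1}\big|\operatorname{cov}[g(Z_1),g(Z_{1+d})]\big|.$$

A sum of $l$ consecutive terms $g(Z_i)$ has variance at most $l\,v(g)$. Fix $\gamma\in(0,1-1/A)$. The variance of $g(Z_1)$ is at most $E|g|$. The covariance at lag $d$ is bounded in absolute value by $\min\{E|g|,4\alpha(d)\}\le(E|g|)^\gamma[4\alpha(d)]^{1-\gamma}$. Since $A(1-\gamma)>1$, Condition 4 gives

$$v(g)\le C(E|g|)^\gamma. \tag{5}$$

**Lemma 2** *Under Condition 4, let $|g|\le1$, let $m\ge1$ be an integer, and let $0<t\le n^{1/2}/(2m)$. For every $\eta>0$,*

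$$P\big[G_ng\ge t\,v(g)+2\eta/t\big]\le2e^{-\eta}+3(n/m)\alpha(m).$$

**Proof** Cut $\{1,\dots,n\}$ into $J=\lceil n/m\rceil$ consecutive blocks of length $m$, the last possibly shorter. Let $T_j$ be the contribution of block $j$ to $tG_ng$. Then $ET_j=0$, $|T_j|\le1$ and $\sum_jET_j^2\le t^2v(g)$. Since $e^u\le1+u+u^2$ on $[-1,1]$, the variables

$$\xi_j=\exp(T_j-ET_j^2)$$

satisfy $0<\xi_j<3$ and $E\xi_j\le1$. Multiply them along alternate blocks, setting

$$L_{-1}=L_0=e^{-\eta},\qquad L_j=L_{j-2}\,\xi_j.$$

Inequality (1) holds because its right side equals $1$ if $L\ge1$ and $L\xi$ if $L<1$. Apply it with $B_j=L_{j-2}1\{L_{j-2}<1\}\in[0,1]$ to get

$$E\min(1,L_j)-E\min(1,L_{j-2})\le E[B_j(\xi_j-1)]\le\operatorname{cov}(B_j,\xi_j).$$

This covariance is zero for $j\le2$. For $j\ge3$ it is at most $3\alpha(m)$, because block $j-1$ separates the observations in $B_j$ from those in $\xi_j$. Summing over $j$ gives

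$$E\min(1,L_{J-1})+E\min(1,L_J)\le2e^{-\eta}+3(n/m)\alpha(m).$$

On the event in the lemma, $L_{J-1}L_J\ge\exp[tG_ng-t^2v(g)-2\eta]\ge1$, so one of the two factors is at least one. The probability of the event is therefore at most the left side of the last display. ■

**Proof (Proposition 2)** We show that $R_n=o_p(1)$. Fix $\ell\ge1$ large enough that $N=\Theta^*_{2^{-\ell}}$ lies in $\Theta_0$. By Proposition 1(c) and Condition 5(ii), $P[\hat\theta_n\in N]\to1$.

Each $\theta\in N$ is within $2^{1-\ell}$ of a maximizer, whose score equals $s^*$ almost surely by Condition 5(iii). Thus (4) gives $E|s_\theta-s^*|\le C2^{-\ell q}$. For $\theta\in N$ define the increments

$$g_{\ell,\theta}=s^+_{\ell,\theta}-s^*,\qquad g_{k,\theta}=s^+_{k,\theta}-s^+_{k-1,\theta}\quad(k>\ell).$$

The cubes are nested, so there are at most $C2^{kp}$ distinct increments of level $k$. Each is bounded by one and, by Lemma 1, satisfies $E|g_{k,\theta}|\le C2^{-kq}$. By (5), $v(g_{k,\theta})\le C2^{-kq\gamma}$. Hence

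$$k^4v(g_{k,\theta})+2k^{-2}\le C_0k^{-2}$$

for a constant $C_0$ independent of $k$, $\ell$ and $\theta$.

Condition 4 allows us to choose $\kappa$ with $1/(2q)<\kappa<(A-1)/(2p)$. Set

$$K=\lceil\kappa\log_2n\rceil,\qquad m=\lfloor n^{1/2}/(2K^4)\rfloor,$$

and take $n$ large enough that $K\ge\ell$ and $m\ge1$. Apply Lemma 2 to each increment of level $k\le K$, with $t=k^4$ and $\eta=k^2$. By the union bound,

$$G_ng_{k,\theta}\le C_0k^{-2}\qquad\text{for all }\theta\in N\text{ and }\ell\le k\le K, \tag{6}$$

except on an event of probability at most

$$C\sum_{k\ge\ell}2^{kp}e^{-k^2}+C2^{Kp}(n/m)\alpha(m).$$

The second term is $O\big(n^{\kappa p-(A-1)/2}(\log n)^{4A+4}\big)$, which tends to zero by the choice of $\kappa$.

The increments up to level $K$ sum to $s^+_{K,\theta}-s^*$, and $s_\theta\le s^+_{K,\theta}$. So when (6) holds, every $\theta\in N$ satisfies

$$G_n(s_\theta-s^*)\le\sum_{k=\ell}^KG_ng_{k,\theta}+n^{1/2}E(s^+_{K,\theta}-s_\theta)\le\frac{2C_0}{\ell}+Cn^{1/2-\kappa q}.$$

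Since $\kappa q>1/2$ and $P[\hat\theta_n\in N]\to1$,

$$\limsup_{n\to\infty}P[R_n>3C_0/\ell]\le C\sum_{k\ge\ell}2^{kp}e^{-k^2}.$$

The right side tends to zero as $\ell\to\infty$. As $R_n\ge0$, this proves $R_n=o_p(1)$.

Both nonnegative terms in (3) are therefore $o_p(1)$. The second term gives (b). The first gives $n^{1/2}[\max_\Theta S_n-S^*]=G_ns^*+o_p(1)$, and the central limit theorem for the single function $s^*$ gives (a).

For (c), independence gives $V^*=\operatorname{var}[s^*(Z_1)]$. The score is $|w|>0$ when the forecast is right and $-|w|$ when it is wrong. If $V^*=0$, then $s^*$ is almost surely constant, and Condition 5(iv) forces $s^*=-|w|$ almost surely. Every $\theta$ then satisfies both $s_\theta\ge-|w|$ and $Es_\theta\le S^*=-E|w|$. Hence $s_\theta=-|w|$ almost surely, so every rule is wrong with probability one. ■
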